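# ON THE CONSISTENCY AND NON-CONSISTENCY OF THE $L_2$-CROSS-VALIDATED VARIABLE KERNEL ESTIMATE OF A MONOTONE DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract*: Consider the variable kernel estimate $\hat f_n$ with a symmetric bounded unimodal kernel on $(-1,1)$, in which the number of neighbors is chosen by leave-one-out $L_2$ cross-validation. For a monotone density $f$ on $[0,\infty)$, we prove that $E\int|\hat f_n-f|\to0$ if and only if

$$\int_x^\infty f^2\qquad\text{or}\qquad\int_0^x f$$

is slowly varying as $x\downarrow0$. Thus a peak $x^{-a}$ with $1/2<a<1$ destroys consistency, while the higher peak $1/(x\log^2x)$ does not. If the neighbor distances are not recomputed when a point is left out, the first condition alone is necessary and sufficient.

*AMS Subject Classifications*: 62G07, 62G20.

*Keywords*: density estimation, consistency, cross-validation, variable kernel estimate, nearest neighbors, slow variation.

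## 1. Introduction

A density with an infinite peak calls for local smoothing. The variable kernel estimate of Breiman, Meisel and Purcell (1977),

$$f_{nk}(x)=\frac1n\sum_{j=1}^nK_{R_{jk}}(x-X_j),\qquad K_h(u)\triangleq\frac1hK\Big(\frac uh\Big),$$

gives each observation its own smoothing factor. Here $X_1,\ldots,X_n$ are i.i.d. with density $f$, and $R_{jk}$ is the distance from $X_j$ to its $k$th nearest neighbor. The integer $k$ has to be chosen from the data, and we study its choice by $L_2$ cross-validation (Rudemo, 1982; Bowman, 1984). An estimate is called *consistent* if its expected $L_1$ error tends to zero. The closest earlier results are these:

(A) For the ordinary kernel estimate, under mild conditions on the kernel, $L_2$ cross-validation is asymptotically optimal when $f$ is bounded (Stone, 1984). Later oracle inequalities, such as those of Lerasle, Magalhães and Reynaud-Bouret (2015), also assume boundedness.

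(B) Devroye (1989) showed that the same method is non-consistent when the kernel is a symmetric bounded unimodal density, $f$ is monotone on $[0,\infty)$, and $x^{3/4}f(x)\to\infty$ as $x\downarrow0$. Sufficiently high peaks also defeat the discrepancy principle (Mildenberger, 2011).

(C) For likelihood cross-validation the trouble comes from the tails, and consistency is closely tied to the stability of the extreme order statistics (Broniatowski, Deheuvels and Devroye, 1989).

(D) With the uniform kernel, $f_{nk}$ is consistent for every $f$ when $k$ is deterministic, $k\to\infty$ and $k/n\to0$ (Devroye, 1985). Hall (1992) studied weighted $L_2$ cross-validation of another variable bandwidth estimate for smooth $f$. We know of no corresponding study for unbounded $f$.

In (B), the peak drives down a single smoothing factor that must serve the whole line. We determine how far that theorem extends when this constraint is lifted.

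Throughout, *$K$ is a symmetric bounded unimodal density with $K(u)=0$ for $|u|\geqslant1$, and $f$ is a nonincreasing density on $(0,\infty)$*. We take $K(0)=K(0+)$ and write $\kappa\triangleq\int K^2$, so that $\kappa\leqslant K(0)$. Let $f_{nk}^{(i)}$ be the variable kernel estimate computed from the sample without $X_i$, and put

$$C_n(k)\triangleq\int f_{nk}^2-\frac2n\sum_{i=1}^nf_{nk}^{(i)}(X_i).$$

Let $\hat k$ minimize $C_n$ over $1\leqslant k\leqslant n-2$, and set $\hat f_n\triangleq f_{n\hat k}$. Define

$$F(x)\triangleq\int_0^xf,\qquad V(x)\triangleq\int_x^\infty f^2 .$$

A positive function $L$ is *slowly varying* if $L(tx)/L(x)\to1$ as $x\downarrow0$ for every $t>0$. In particular, $V$ is slowly varying when $\int f^2<\infty$.

**Theorem 1.** *The estimate $\hat f_n$ is consistent if and only if $V$ or $F$ is slowly varying. In particular, let $f(x)=x^{-a}L(x)$ near zero, with $L$ slowly varying. Then $\hat f_n$ is consistent for $0\leqslant a\leqslant1/2$ and for $a=1$, whereas for $1/2<a<1$,*

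$$\liminf_{n\to\infty}E\int|\hat f_n-f|>0 .$$

So local smoothing does not remove the non-consistency, but the highest peaks are now harmless. In fact, a small dose of a higher peak repairs any counterexample.

**Corollary.** *For every monotone density $f_0$ on $[0,\infty)$ there is another one, $f_1$, such that $\hat f_n$ is consistent for $f=(1-\varepsilon)f_0+\varepsilon f_1$ whenever $0<\varepsilon\leqslant1$.*

Hence the hypothesis $x^{3/4}f(x)\to\infty$ of (B) does not imply the non-consistency of $\hat f_n$. Nor does any hypothesis $f(x)/g(x)\to\infty$ that is satisfied by at least one monotone density.

The explanation lies in the deletion step. When $F$ is slowly varying, each of the first few order statistics is of smaller order than the next. Deleting a point near the origin then inflates the nearby radii enormously, so that small values of $k$ are rejected. This protection is lost if one keeps the radii fixed to save computation (cf. Silverman, 1986, Section 5.3). Let $\tilde k$ minimize

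$$\tilde C_n(k)\triangleq\int f_{nk}^2-\frac2{n(n-1)}\sum_{i\ne j}K_{R_{jk}}(X_i-X_j)$$

over the same range, and set $\tilde f_n\triangleq f_{n\tilde k}$.

**Theorem 2.** *The estimate $\tilde f_n$ is consistent if and only if $V$ is slowly varying. In particular, it is non-consistent whenever $\limsup_{x\downarrow0}x^af(x)>0$ for some $a>1/2$. If $F$ is slowly varying, then $P(\tilde k\leqslant5)\to1$.*

For $\tilde f_n$, then, non-consistency holds on the whole class in (B), and $3/4$ may be replaced by any exponent above $1/2$. It may not be replaced by $1/2$, as the peak $x^{-1/2}\log(1/x)$ shows.

Our last result describes $\hat k$ for one density in the class of (B). For this density $\tilde k\leqslant5$ with probability tending to one.

**Theorem 3.** *If $f(x)=2/(x\log^2x)$ on $(0,e^{-2})$, then for every $y>0$,*

$$\lim_{n\to\infty}P(\hat k>yn^{1/3})=\Big(\frac{\kappa}{2K(0)}\Big)^{y^3/6}.$$

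We do not identify the limiting error in the non-consistent cases. Our lower bound is a positive constant, where Devroye obtained the value 1.

Sections 2 and 3 collect bounds that hold for all monotone $f$. Section 4 reduces Theorems 1 and 2 to three statements, which are proved in Section 5. Theorem 3 is proved in Section 6.

## 2. Two lemmas on the $L_1$ error

We label the data in increasing order, $x_1<\cdots<x_n$, and index the radii accordingly. Let $e_j$, $j\in\mathbb Z$, be independent standard exponential variables. Put $\Gamma_0=0$, $\Gamma_j-\Gamma_{j-1}=e_j$ and $N\triangleq\Gamma_{n+1}$. The theorems involve only the law of the sample for each $n$, so we may assume that

$$F(x_j)=\Gamma_j/N,\qquad1\leqslant j\leqslant n.\tag{1}$$

Almost sure statements refer to this construction. We write $Q$ for the inverse of $F$ on $(0,1)$, and call $K_{R_{jk}}(\cdot-x_j)$ the $j$th kernel.

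Fewer than $k$ other points are at distance less than $R_{jk}$ from $x_j$. Therefore, with $x_0=-\infty$ and $x_{n+1}=\infty$,

$$\text{the $j$th kernel vanishes on }(x_i,x_{i+1})\text{ unless }i-k<j\leqslant i+k.\tag{2}$$

**Lemma 1.** *For each fixed $k$ there is $c_k>0$ such that $P(\int|f_{nk}-f|\geqslant c_k)\to1$.*

**Proof.** Consider the indices $j\in[n/4,n/2]$ for which

$$\Gamma_j-\Gamma_{j-k}\leqslant1,\qquad e_{j+1}\geqslant5,\qquad\Gamma_{j+k+1}-\Gamma_{j+1}\leqslant1,\qquad f(x_{j-k})\leqslant2f(x_{j+k+1}).$$

The first three conditions hold together with some probability $\pi_k>0$. The fourth fails for only $O(1)$ of these indices, because $f$ is monotone and $f(Q(1/5))/f(Q(3/5))<\infty$. By the ergodic theorem, $(\pi_k/4+o(1))n$ indices satisfy all four.

For such a $j$, every kernel allowed by (2) on $(x_j,x_{j+1})$ has radius at most $1/(Nf(x_{j+k+1}))$. The part of this gap that the kernels cover has probability at most $4/N$, while the gap has probability at least $5/N$. So $f_{nk}$ vanishes on a set of probability at least $\pi_k/4+o(1)$. □

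**Lemma 2.** *If $k_n$ depends on the data, and $k_n\to\infty$ and $k_n/n\to0$ in probability, then $f_{nk_n}$ is consistent.*

**Proof.** We begin with a deterministic fact. Take points $\cdots<\xi_0<0<\xi_1<\cdots$, which may depend on $k$, and let $g_k$ be the sum of their kernels. As $k\to\infty$,

$$\max_{|l|\leqslant2k}|\xi_l-l|=o(k)\quad\text{implies}\quad g_k(0)\to1.\tag{3}$$

Indeed, only indices $|l|\leqslant k$ contribute, and their radii are $k/2+o(k)$ uniformly. Thus

$$g_k(0)=\sum_{|l|\leqslant k}\frac{2+o(1)}k\,K\Big(\frac{2l}k+o(1)\Big).$$

For any $\theta>0$, this is asymptotically bracketed by Riemann sums of $K(|u|+\theta)$ and $K((|u|-\theta)_+)$. Letting $\theta\downarrow0$ gives (3).

Now fix a continuity point $x$ of $f$ with $f(x)>0$, and let $J$ be the number of observations below $x$. Choose deterministic $k_n'\to\infty$ and $k_n''=o(n)$ with $P(k_n'\leqslant k_n\leqslant k_n'')\to1$. Given $J$, the values $F(x_j)$ on either side of $F(x)$ are uniform order statistics, and $J/n\to F(x)$. Representing them as in (1) and using the strong law, we get

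$$\max_{k_n'\leqslant k\leqslant k_n''}\ \frac1k\max_{|l|\leqslant2k}\big|n(F(x_{J+l})-F(x))-l\big|\to0\quad\text{in probability}.$$

Since $F'(x)=f(x)>0$ and $k_n''=o(n)$, the same holds with $\xi_l=nf(x)(x_{J+l}-x)$ in place of $n(F(x_{J+l})-F(x))$. For these points $f_{nk}(x)=f(x)g_k(0)$. Hence $f_{nk_n}(x)\to f(x)$ in probability, by (3). Dominated convergence now gives

$$E\int|f_{nk_n}-f|=2\int E(f-f_{nk_n})_+\to0.\qquad\square$$

## 3. The two criteria

For any configuration of points, define

$$a_{jk}\triangleq\sum_l\int K_{R_{jk}}(x-x_j)K_{R_{lk}}(x-x_l)\,\mathrm dx,\qquad b_{jk}\triangleq\sum_{i\ne j}K_{R_{j,k+1}}(x_i-x_j),$$

$$A_k\triangleq\sum_ja_{jk},\qquad B_k\triangleq\sum_jb_{jk},\qquad T_k\triangleq\sum_j\frac1{R_{jk}}.$$

Note that $B_0=0$. Multiplying the points by $t>0$ divides all these quantities by $t$.

**Lemma 3.** *We have*

$$n^2C_n(k)=A_k-\frac{2n}{n-1}B_k,\qquad n^2\tilde C_n(k)=A_k-\frac{2n}{n-1}B_{k-1},$$

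$$\frac\kappa{R_{jk}}\leqslant a_{jk}\leqslant\frac{4kK(0)}{R_{jk}},\qquad0\leqslant b_{jk}\leqslant\frac{kK(0)}{R_{j,k+1}}.$$

*The sum of the kernels with indices in a set $J$ has squared $L_2$ norm at most $\sum_{j\in J}a_{jk}$. For $k\geqslant1$, $a_{jk}$ and $b_{jk}$ depend only on $x_{j-3k},\ldots,x_{j+3k}$.*

**Proof.** If $x_i$ is one of the $k$ nearest neighbors of $x_j$, deleting it changes the $j$th radius to $R_{j,k+1}$. Otherwise the radius is unchanged, and both $K_{R_{jk}}(x_i-x_j)$ and $K_{R_{j,k+1}}(x_i-x_j)$ vanish. This gives the formula for $C_n$ and the bound on $b_{jk}$. The formula for $\tilde C_n$ is its definition.

By (2), only terms with $|l-j|<2k$ contribute to $a_{jk}$. Each is at most $K(0)/R_{jk}$, and the term $l=j$ equals $\kappa/R_{jk}$. The last two claims follow because $K\geqslant0$ and $R_{lk}$ depends only on $x_{l-k},\ldots,x_{l+k}$. □

The next bound handles all $k$ at once. Put

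$$p_j\triangleq\frac{\Gamma_j}{x_j}=\frac{NF(x_j)}{x_j},\qquad W_j\triangleq\sup_{k\geqslant2}\ \max_{j\leqslant i\leqslant j+k}\frac k{\Gamma_i-\Gamma_{i-k}},\qquad\Sigma_i\triangleq\sum_{j=1}^np_{j\vee i}W_j,$$

where $j\vee i=\max(j,i)$. Since $F$ is concave, $p_j$ is nonincreasing in $j$, and so $\Sigma_i$ is nonincreasing in $i$.

**Lemma 4.** *The sequence $W_j$ is stationary and ergodic, and $EW_0<\infty$. For $k\geqslant2$,*

$$k/R_{jk}\leqslant2p_{j\vee(k+1)}W_j,\qquad kT_k\leqslant2\Sigma_{k+1}.$$

*For $k\geqslant1$, $B_k\leqslant2K(0)\Sigma_{k+2}$.*

**Proof.** The point $x_j$ and its $k$ nearest neighbors form a block $x_{i-k},\ldots,x_i$ with $j\vee(k+1)\leqslant i\leqslant j+k$. Since $x_{i-k}\leqslant\Gamma_{i-k}/p_i$,

$$2R_{jk}\geqslant x_i-x_{i-k}\geqslant(\Gamma_i-\Gamma_{i-k})/p_i.\tag{4}$$

Together with Lemma 3, this gives the three inequalities.

The $W_j$ are shifts of one function of the i.i.d. sequence $(e_l)$, which gives stationarity and ergodicity. The three terms of $W_0$ with $k=2$ are integrable. Every term with $k\geqslant3$ is at most $2\sup_{|m|\geqslant2}m/\Gamma_m$. Finally, $m/\Gamma_m$, $m\geqslant3$, is a square integrable reverse submartingale, so its supremum is integrable by Doob's inequality. □

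**Lemma 5.** *Let $\varepsilon>0$. There is a constant $M<\infty$, with $M<\int f^2$, such that with probability tending to one,*

$$\min_{k\geqslant\varepsilon n}\min\big(C_n(k),\tilde C_n(k)\big)\geqslant-M .$$

**Proof.** Choose $r>0$ with $F(2r)<\varepsilon/2$. No interval of length $2r$ has probability above $F(2r)$. So, by the Glivenko–Cantelli theorem, with probability tending to one, $R_{jk}\geqslant r$ for all $j$ and all $k\geqslant\varepsilon n$. Both criteria are then at least $-2K(0)/r$. This settles the case $\int f^2=\infty$.

Let $\int f^2<\infty$. For $h\geqslant r$, the total variation of $K_h$ is at most $2K(0)/r$. Hence

$$\frac1{n-1}\sum_{i\ne j}K_h(x_i-x_j)=K_h*f(x_j)+o_P(1)$$

uniformly in $j$ and $h\geqslant r$. It follows that, uniformly in $k\geqslant\varepsilon n$,

$$\tilde C_n(k)=\int(f_{nk}-f)^2-\int f^2+o_P(1).$$

We claim that also $C_n(k)\geqslant\tilde C_n(k)-o_P(1)$ uniformly. Fix a large $D$, and consider $n^{-1}\sum_jK_{R_{j,k+1}}*f(x_j)$. The indices with $x_j>D$ or $R_{j,k+1}>D$ contribute at most

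$$K(0)(1-F(D))/r+K(0)/D+o_P(1).$$

For the other indices, $R_{j,k+1}-R_{jk}$ is at most the largest gap between consecutive observations in $[0,2D]$. This gap tends to zero because the support of $f$ is an interval. The map $h\mapsto K_h$ is uniformly continuous from $[r,D]$ into $L_2$, so replacing $R_{j,k+1}$ by $R_{jk}$ for these indices costs $o_P(1)$. Letting $D\to\infty$ proves the claim.

It remains to bound the $L_2$ error from below. Put $\tau=r/(4K(0))$. Every kernel with $x_j<\tau$ has mass at least $1/4$ on the negative half-line. So $\int_0^\infty f_{nk}\leqslant1-F(\tau)/5$ for all $k\geqslant\varepsilon n$, with probability tending to one. Choose $D'$ with $F(D')\geqslant1-F(\tau)/10$. The Cauchy–Schwarz inequality on $[0,D']$ gives $\int(f_{nk}-f)^2\geqslant F^2(\tau)/(100D')$. □

## 4. Proof of Theorems 1 and 2

Let $S_n\triangleq\sum_jf(x_j)$, so that $S_n/n\to\int f^2\in(0,\infty]$ in probability. The next section establishes three statements.

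(i) Suppose that $V$ is slowly varying. There are constants $v_k\in(0,\infty]$ with $v_k\to0$ such that, for each fixed $k$, both $nC_n(k)/S_n$ and $n\tilde C_n(k)/S_n$ tend to $v_k-1$ in probability.

(ii) Suppose that $F$ is slowly varying. Then $P(C_n(k)>0)\to1$ for each fixed $k$, while $\min_kC_n(k)\to-\infty$ in probability. Also, $P(\tilde k\leqslant5)\to1$.

(iii) Suppose that neither function is slowly varying. Then $\limsup_nP(\hat k\vee\tilde k<2m)>0$ for some integer $m$. If $f(x)=x^{-a}L(x)$ with $1/2<a<1$, the lower limit is positive too.

In case (i), given $k_1$, we can choose $k_2$ with $v_{k_2}<\min_{k\leqslant k_1}v_k$. Thus $\hat k$ and $\tilde k$ tend to infinity in probability. For any finite $M<\int f^2$, some fixed $k$ makes both criteria smaller than $-M$ with probability tending to one. By Lemma 5, $\hat k/n$ and $\tilde k/n$ tend to zero in probability. Both estimates are consistent by Lemma 2.

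In case (ii), the first two assertions give $\hat k\to\infty$, and Lemma 5 gives $\hat k/n\to0$, both in probability. So $\hat f_n$ is consistent. By Lemma 1, $\tilde f_n$ is not.

In case (iii), Lemma 1 shows that the expected $L_1$ error of either estimate is at least

$$\Big(\min_{k<2m}c_k\Big)P(\hat k\vee\tilde k<2m)-o(1).$$

This proves both characterizations, and the lower bound in Theorem 1.

For the special cases we recall some facts about a slowly varying $L$ (Bingham, Goldie and Teugels, 1987, Sections 1.3 and 1.5). As $x\downarrow0$, $x^\varepsilon L(x)\to0$ and $x^{-\varepsilon}L(x)\to\infty$ for every $\varepsilon>0$. Karamata's theorem states that, for small fixed $d>0$,

$$\int_0^xy^{-\gamma}L(y)\,\mathrm dy\sim\frac{x^{1-\gamma}L(x)}{1-\gamma}\quad(\gamma<1),\qquad\int_x^dy^{-\gamma}L(y)\,\mathrm dy\sim\frac{x^{1-\gamma}L(x)}{\gamma-1}\quad(\gamma>1).$$

For $\gamma=1$ the second integral is slowly varying, and so is the first if it converges.

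Hence, for $f=x^{-a}L$, the function $V$ is slowly varying when $a\leqslant1/2$, and $F$ is slowly varying when $a=1$. Finally, $xf^2(x)\leqslant2V(x/2)$, so slow variation of $V$ forces $x^af(x)\to0$ for every $a>1/2$. □

**Proof of the Corollary.** Let $F_0$ be the distribution function of $f_0$, and define $z_r$ by $F_0(z_r)=4^{-r}$. Choose $1>\varepsilon_1>\varepsilon_2>\cdots\to0$ with $z_{r+1}^{\varepsilon_r}\geqslant1/2$, and put

$$F_1(x)=\sum_{r\geqslant1}2^{-r}x^{\varepsilon_r},\qquad0\leqslant x\leqslant1.$$

This is a continuous concave distribution function. Let $f_1$ be its density. As $x\downarrow0$, each term of the series is negligible compared with the next. So $\liminf F_1(x/2)/F_1(x)\geqslant2^{-\varepsilon_r}$ for every $r$, and $F_1$ is slowly varying. For large $r$, we have $F_1\geqslant2^{-r-1}$ and $F_0\leqslant4^{-r}$ on $[z_{r+1},z_r]$. Thus $F\sim\varepsilon F_1$ is slowly varying, and Theorem 1 applies. □

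## 5. The three classes of peaks

For small $x>0$, define

$$\alpha(x)\triangleq\frac{xf(x)}{F(x)},\qquad\beta(x)\triangleq\frac{xf^2(x)}{V(x)},\qquad G(x)\triangleq\frac{F^2(x)}x,\qquad I(x)\triangleq\int_x^\infty\frac{F(y)f(y)}y\,\mathrm dy .$$

Monotonicity gives $\alpha\leqslant1$. Integration by parts gives

$$\int_x^\infty F^2(y)y^{-2}\,\mathrm dy=G(x)+2I(x).\tag{5}$$

By the Cauchy–Schwarz inequality, $I^2\leqslant V(G+2I)$, and therefore

$$I\leqslant2V+G/2.\tag{6}$$

The first lemma shows that if both conditions of Theorem 1 fail, they fail at the same points.

**Lemma 6.** *As $x\downarrow0$, $F$ is slowly varying if and only if $\alpha\to0$, and $V$ is slowly varying if and only if $\beta\to0$. If neither is slowly varying, then $\limsup_{x\downarrow0}\min(\alpha,\beta)>0$.*

**Proof.** Almost everywhere, $\alpha=x(\log F)'$ and $\beta=-x(\log V)'$. This gives the two "if" parts. The converses follow from $F(x)-F(x/2)\geqslant xf(x)/2$ and $V(x/2)-V(x)\geqslant xf^2(x)/2$.

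Suppose that $\min(\alpha,\beta)\to0$. The function $\rho\triangleq G/V=\beta/\alpha^2$ is locally absolutely continuous, and

$$x(\log\rho)'=2\alpha+\beta-1\quad\text{almost everywhere}.$$

On the set where $1/2<\rho<2$, both $\alpha$ and $\beta$ tend to zero. So $\rho$ is strictly decreasing near every sufficiently small $x$ with $\rho(x)=1$. By continuity, there is at most one such $x$. Hence either $\rho\geqslant1$ near zero or $\rho\leqslant1$ near zero. In the first case $\alpha^2\leqslant\min(\alpha,\beta)\to0$. In the second case $\beta\leqslant\alpha^2\leqslant\alpha$, so $\beta\to0$. □

Statement (i) rests on a local comparison with a homogeneous Poisson process. This is a familiar device for nearest neighbor sums (see Penrose and Yukich, 2003). The difference here is that $S_n/n$ may diverge. Let $a_k^0$ and $b_k^0$ be the values of $a_{0k}$ and $b_{0k}$ for the configuration $(\Gamma_j)_{j\in\mathbb Z}$.

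**Lemma 7.** *For $k\geqslant1$, $Eb_k^0=1$. For $k\geqslant2$, $Ea_k^0=1+v_k$, where $0<v_k<\infty$ and $v_k\to0$.*

**Proof.** In this configuration, $2R_{0k}$ has the gamma$(k)$ law. Given $R_{0,k+1}=r$, the $k$ nearer points are uniform on $(-r,r)$. So $Eb_k^0=kE(1/(2R_{0,k+1}))=1$. By Lemma 3, $Ea_k^0<\infty$ for $k\geqslant2$.

Let $g_k$ be the sum of the kernels of a unit rate Poisson process $\Pi$ on the line. Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that, for $H\geqslant0$,

$$E\sum_{\xi\in\Pi}H(\xi,\Pi)=\int EH(y,\Pi\cup\{y\})\,\mathrm dy .$$

With translation invariance, it gives $Eg_k(0)=1$ and $Eg_k^2(0)=Ea_k^0$. Thus $v_k=\operatorname{Var}g_k(0)$.

If $[-2,2]$ is empty and each of $(-3,-2)$ and $(2,3)$ holds $k+1$ points, then $g_k(0)=0$. So $v_k>0$.

By (3), $g_k(0)\to1$ almost surely. Let $d_k$ be the distance from $0$ to the $(k+1)$st nearest point of $\Pi$. At most $2k$ kernels are positive at $0$, and each of them has radius at least $d_k/2$. Hence $g_k(0)\leqslant4kK(0)/d_k$. As $2d_k$ is gamma$(k+1)$, the third moments of $g_k(0)$ are bounded for $k\geqslant3$. Therefore $v_k\to0$. □

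**Lemma 8.** *Let $V$ be slowly varying. Let $\phi\geqslant0$ be measurable, almost everywhere continuous and homogeneous of degree $-1$ on $(0,\infty)^s$, and put*

$$\Phi_n\triangleq\frac1{NS_n}\sum_{i=1}^{n-s}\phi(x_{i+1}-x_i,\ldots,x_{i+s}-x_{i+s-1}).$$

*Then $\liminf\Phi_n\geqslant E\phi(e_1,\ldots,e_s)$ almost surely. Suppose further that $\phi\leqslant\psi$, where $\psi$ is homogeneous of degree $-1$, nonincreasing in each argument, and $E\psi(e_1,\ldots,e_s)<\infty$. Then $\Phi_n\to E\phi(e_1,\ldots,e_s)$ almost surely.*

**Proof.** We first show that

$$f(x_1)/S_n\to0\quad\text{almost surely}.\tag{7}$$

Since $f=\sqrt{\beta V/x}$ and $\beta\to0$, Karamata's theorem gives $F=o(\sqrt{xV})$. So $Ff\leqslant G=o(V)$. Put $q=f\circ Q$, extended by zero to $[1,\infty)$, and $U(t)=\int_t^1q=V(Q(t))$. Then $tq(t)=o(U(t))$. Hence $U$ is slowly varying, and $f(x_1)=q(\Gamma_1/N)=o(NU(1/N))$. On the other hand, with $\Lambda=\sup_{j\geqslant1}\Gamma_j/j<\infty$,

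$$S_n\geqslant\sum_{j=1}^nq(\Lambda j/N)\geqslant(N/\Lambda)\,U(\Lambda/N).$$

This proves (7).

Set $w_i=f(x_i)/S_n$ for $i\leqslant n-s$, and $w_i=0$ afterwards. These weights are nonincreasing. By (7), $w_1\to0$ and $\sum w_i\to1$. Let $Y_i$ be a fixed integrable function of $(e_{i+1},\ldots,e_{i+s})$, and let $\bar Y_i$ be the average of $Y_1,\ldots,Y_i$. Summation by parts and the ergodic theorem give

$$\sum_iw_iY_i=\sum_ii(w_i-w_{i+1})\bar Y_i\to EY_1\quad\text{almost surely}.\tag{8}$$

This argument is pathwise, so the dependence between the weights and the $Y_i$ does not matter.

By (1) and monotonicity, the $i$th term of $\Phi_n$ equals

$$w_i\,\phi(\theta_1e_{i+1},\ldots,\theta_se_{i+s})\quad\text{for some }\theta_l\in[1,f(x_i)/f(x_{i+s})].$$

Fix $\delta\in(0,1/2)$, and call $i$ *bad* if $f(x_i)\geqslant(1+\delta)f(x_{i+s})$. Since $\sum_i(f(x_i)-f(x_{i+s}))\leqslant sf(x_1)$, the bad indices have total weight at most $(1+1/\delta)sw_1$, which tends to zero. Let $\phi_\delta^-$ and $\phi_\delta^+$ be the infimum and supremum of $\phi(\theta_1e_1,\ldots,\theta_se_s)$ over $\theta\in(1-\delta,1+\delta)^s$. Both tend to $\phi(e_1,\ldots,e_s)$ almost surely as $\delta\downarrow0$.

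By (8), $\liminf\Phi_n\geqslant E\min(\phi_\delta^-,D)$ for every $D$. This gives the first claim. For the second, we bound the bad terms by means of $\psi$ and obtain

$$\limsup\Phi_n\leqslant E\phi_\delta^++E\big(\psi1_{\{\psi>D\}}\big).$$

Since $\phi_\delta^+\leqslant2\psi$, we may let $D\to\infty$ and $\delta\downarrow0$. □

**Lemma 9.** *Statement (i) holds, with $v_1=\infty$. More precisely, if $V$ is slowly varying, then for each $k\geqslant1$,*

$$A_k/(nS_n)\to1+v_k,\qquad B_k/(nS_n)\to1\quad\text{in probability}.$$

**Proof.** We have $R_{j1}\geqslant\min(e_j,e_{j+1})/(Nf(x_1))$. By Lemma 3 and (7), the terms with $j\leqslant3k$ or $j>n-3k$ are therefore $o_P(nS_n)$.

Every other $a_{jk}$ or $b_{jk}$ is a fixed function of $6k$ consecutive spacings. The function $a_{jk}$ is continuous, because translation and dilation are continuous in $L_2$. The function $b_{jk}$ is continuous unless two neighbor distances tie, or one of the $k$ ratios $(x_i-x_j)/R_{j,k+1}$ is a discontinuity point of $K$. These exceptions form a null set.

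Now apply Lemmas 7 and 8, taking for $\psi$ the upper bounds of Lemma 3. This covers everything except $A_1$. For $A_1$, use $a_{j1}\geqslant\kappa/R_{j1}$ and the first part of Lemma 8, noting that $E(1/\min(e_1,e_2))=\infty$. □

**Lemma 10.** *Statement (ii) holds.*

**Proof.** We first show that, for each fixed $i\geqslant1$, almost surely,

$$x_i/x_{i+1}\to0,\qquad x_i\Sigma_{i+1}\to0.\tag{9}$$

Let $b\geqslant3$. Since $\alpha\to0$, there is $t_b>0$ such that $Q(s)/Q(t)\leqslant(s/t)^b$ for $s\leqslant t\leqslant t_b$. As $b$ is arbitrary, the first part of (9) follows. Writing $j'=j\vee(i+1)$, we also have, for large $n$,

$$x_i\Sigma_{i+1}\leqslant\sum_{j=1}^\infty W_j\Gamma_{j'}\Big(\frac{\Gamma_i}{\Gamma_{j'}}\Big)^b+N\Big(\frac{\Gamma_i}{Nt_b}\Big)^b\sum_{j=1}^nW_j .$$

The last term is $O(n^{2-b})$. The series converges for $b=3$, because $\sum W_j/j^2<\infty$. By dominated convergence it tends to zero as $b\to\infty$. This proves (9).

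*Fixed $k$.* By Lemmas 3 and 4, $A_k\geqslant\kappa/R_{1k}\geqslant\kappa/x_{k+1}$, whereas $B_k\leqslant2K(0)\Sigma_{k+2}=o(1/x_{k+1})$. So $C_n(k)>0$ eventually.

*The criterion $\tilde C_n$.* By (9), $R_{j5}\sim x_6$ for $j\leqslant6$, and $\sum_{j\geqslant7}a_{j5}\leqslant8K(0)\Sigma_7=o(1/x_6)$. The triangle inequality in $L_2$ gives $A_5\leqslant(36\kappa+o(1))/x_6$. The 20 ordered pairs among $x_1,\ldots,x_5$ give $B_4\geqslant(20K(0)-o(1))/x_6$. Hence

$$n^2\tilde C_n(5)\leqslant-(4K(0)-o(1))/x_6 .$$

For all $k\geqslant6$ simultaneously, $B_{k-1}\leqslant2K(0)\Sigma_7=o(1/x_6)$. So $\tilde k\leqslant5$ eventually.

*The minimum of $C_n$.* Fix $\theta\in(0,1/4)$ with $\kappa/(1-\theta)<2K(2\theta)$. Fix also a small $z>0$, and take $k=\lfloor nF(z)\rfloor$. Then $x_{k+1}$ and $x_{k+2}$ tend to $z$.

There are $(F(\theta z)+o(1))n$ points with $x_j\leqslant\theta z$. For them, $R_{jk}=x_{k+1}-x_j$ and $R_{j,k+1}=x_{k+2}-x_j$. Pairs of such points give

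$$B_k/n^2\geqslant F^2(\theta z)K(2\theta)/z-o(1).$$

For the other points we use (4). Since $\Gamma_i-\Gamma_{i-k}\sim k$ uniformly in $k<i\leqslant n$, we have $k/R_{jk}\leqslant3p_j$ for large $n$. By Lemma 3 and the law of large numbers,

$$n^{-2}\sum_{x_j>\theta z}a_{jk}\leqslant12K(0)I(\theta z)+o_P(1).$$

The triangle inequality now yields

$$C_n(k)\leqslant\bigg(\sqrt{\frac{\kappa G(z)}{1-\theta}}+\sqrt{12K(0)I(\theta z)}\bigg)^2-\frac{2F^2(\theta z)K(2\theta)}z+o_P(1).$$

As $x\downarrow0$, $G(x)\to\infty$, so the integral in (5) diverges. The integrand of $I$ is $\alpha$ times the integrand in (5), and $\alpha\to0$. Hence $I=o(G+2I)$, that is, $I=o(G)$. As $z\downarrow0$, the deterministic part of the bound is therefore

$$G(z)\Big(\frac\kappa{1-\theta}-2K(2\theta)+o(1)\Big),$$

which tends to $-\infty$. □

In the remaining case, one tight cluster near the origin can decide the choice of $k$. Such a cluster appears with a probability that does not vanish.

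**Lemma 11.** *There is an integer $m$, depending only on $K$, with the following property. For each $c>0$ there are $\delta>0$ and $n_0$ such that $P(\hat k\vee\tilde k<2m)\geqslant\delta$ whenever $n\geqslant n_0$ and some $z$ satisfies*

$$1\leqslant nF(z)\leqslant2,\qquad\alpha(z)\geqslant c,\qquad\beta(z)\geqslant c .$$

*Consequently, statement (iii) holds.*

**Proof.** *The cluster.* Choose $k_0\geqslant2$ with $v_{k_0}<0.2$. By Lemma 9 for the uniform density, there is $m\geqslant k_0+2$ such that the set

$$Y\triangleq\{y\in(0,1)^m:\ A_{k_0}(y)\leqslant1.2m^2,\ B_{k_0}(y)\geqslant0.9m^2,\ B_{k_0-1}(y)\geqslant0.9m^2\}$$

has positive Lebesgue measure $|Y|$. Below, $D,D_1,D_2$ depend only on $K$ and $c$.

*The other points.* Consider a sample of size $n-m$, represented as in (1). The event that $\Gamma_j\geqslant4+j/2$ for all $j\geqslant1$ has some probability $\pi>0$. Indeed, $\inf_{j\geqslant1}(\Gamma_j-\Gamma_1-j/2)$ is finite and independent of $\Gamma_1$. Also, $P(N\leqslant2n)\to1$.

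When both events occur, $F(x_j)\geqslant F(z)+j/(4n)$ for every $j$. The function $h(t)=t/Q(t)$ is nonincreasing, so Lemma 4 gives

$$\max_{k\geqslant2}kT_k\leqslant4n\sum_{j=1}^{n-m}h\Big(F(z)+\frac j{4n}\Big)W_j .$$

The mean of the right-hand side is at most

$$16n^2EW_0\int_{F(z)}^1h=16n^2I(z)EW_0 .$$

Since $V(z)\leqslant zf^2(z)/c\leqslant G(z)/c$, inequality (6) shows that $n^2I(z)\leqslant(8/c+2)/z$. By Markov's inequality, for a suitable $D$ and all large $n$, the event

$$x_1>z,\qquad\max_{k\geqslant2}kT_k\leqslant D/z\tag{10}$$

has probability at least $\pi/2$.

*The combined sample.* To a sample satisfying (10), add the $m$ points $\eta zy_1,\ldots,\eta zy_m$, where $y\in Y$ and $0<\eta<1/2$. A star marks quantities computed from all $n$ points.

The $k_0+1$ nearest neighbors of a new point are all new. For an old point, $R_{jk_0}$ is unchanged if $j>k_0$, and in any case it stays at least $\min(R_{jk_0},z/2)$. By Lemma 3, the sum of the kernels of the old points has squared norm at most

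$$4k_0K(0)(T_{k_0}+2k_0/z)\leqslant D_1/z .$$

So $n^2C_n(k_0)$ and $n^2\tilde C_n(k_0)$ are both at most

$$\frac1{\eta z}\Big(\big(\sqrt{1.2m^2}+\sqrt{\eta D_1}\big)^2-1.8m^2\Big).$$

For small $\eta$, this is at most $-m^2/(2\eta z)$.

Now let $k\geqslant2m$. The $k$th neighbor distance of the old point $x_j$ is at least $R_{j,k-m}$. That of a new point is at least $x_{k-m+1}-x_1=R_{1,k-m}$. Hence

$$\max(B_k^*,B_{k-1}^*)\leqslant K(0)kT_k^*\leqslant K(0)(m+1)kT_{k-m}\leqslant2K(0)(m+1)D/z .$$

So $n^2C_n(k)$ and $n^2\tilde C_n(k)$ are at least $-D_2/z$ for all $k\geqslant2m$. Fixing $\eta$ small enough, in terms of $K$ and $c$ only, we obtain $\hat k\vee\tilde k<2m$.

*The probability.* There are $\binom nm$ ways to choose the observations that form the cluster. The resulting events are disjoint, since the cluster consists exactly of the observations below $z$. We have $f\geqslant f(z)$ on $(0,z)$, and $zf(z)\geqslant c/n$. Therefore

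$$P(\hat k\vee\tilde k<2m)\geqslant\binom nm(\eta zf(z))^m|Y|\frac\pi2\geqslant\Big(\frac{\eta c}m\Big)^m|Y|\frac\pi2\triangleq\delta .$$

To deduce (iii), take the constant $c$ and the sequence $z\downarrow0$ supplied by Lemma 6, and let $n=\lceil1/F(z)\rceil$. If $f=x^{-a}L$ with $1/2<a<1$, Karamata's theorem gives $\alpha\to1-a$ and $\beta\to2a-1$. Then $z=Q(1/n)$ serves for every large $n$. □

## 6. Proof of Theorem 3

Here $Q(t)=e^{-2/t}$. Put $\lambda\triangleq\log(2K(0)/\kappa)>0$, and

$$\ell_i\triangleq\log\frac{x_{i+1}}{x_i}=\frac{2Ne_{i+1}}{\Gamma_i\Gamma_{i+1}},\qquad\ell_i'\triangleq\frac{2ne_{i+1}}{i^2}.$$

Let $k^*$ be the first $k\geqslant1$ with $\ell_{k+1}<\lambda$. We find the limit law of $k^*$, and then show that $P(\hat k=k^*)\to1$.

The $\ell_i'$ are independent, with $P(\ell_i'>s)=\exp(-si^2/(2n))$. Almost surely, the ratios $\ell_i/\ell_i'$ are bounded away from zero over all $i$ and $n$, and they tend to one uniformly over $i\geqslant n^{1/4}$.

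Call $i$ *short* if $\ell_i\leqslant10\log n$. With probability tending to one, every short $i$ satisfies $\ell_i'\leqslant\log^2n$. Fix $D>0$. The expected number of $i\leqslant n^{1/4}$ with $\ell_i'\leqslant\log^2n$ is $O(n^{-1/4}\log^2n)$. The expected number of consecutive pairs of such indices up to $Dn^{1/3}+2$ is $O(n^{-1/3}\log^4n)$. So, with probability tending to one,

$$\text{the short indices up to }Dn^{1/3}+2\text{ exceed }n^{1/4}\text{, and no two are consecutive.}\tag{11}$$

For fixed $s,y>0$,

$$P(\ell_i'>s\text{ for all }i\leqslant yn^{1/3})\to e^{-sy^3/6}.$$

By (11), the uniform convergence of the ratios, and continuity in $s$, we get

$$P(k^*>yn^{1/3})\to e^{-\lambda y^3/6}.\tag{12}$$

Similarly, by a union bound, the probability that $|\ell_i-\lambda|<\delta$ for some $i\leqslant Dn^{1/3}+1$ is at most $O(\delta D^3)+o(1)$.

Since $\Sigma_i\leqslant(N/x_i)\sum_{j\leqslant n}W_j$, we may assume that $\Sigma_i\leqslant n^3/x_i$ for all $i$. Assume also (11), and let $k\leqslant Dn^{1/3}$.

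If $k+1$ is not short, then $A_k\geqslant\kappa/x_{k+1}$ and $B_k\leqslant2K(0)n^{-7}/x_{k+1}$. Hence $C_n(k)>0$ for large $n$.

If $k+1$ is short, then $k\geqslant n^{1/4}-1$, $x_k\leqslant n^{-10}x_{k+1}$ and $x_{k+3}\geqslant n^{10}x_{k+2}$. The kernels fall into three groups.

(a) For $j\leqslant k$, $R_{jk}=x_{k+1}-x_j$ and $R_{j,k+1}=x_{k+2}-x_j$. The $j$th kernel is within $o(x_{k+1}^{-1/2})$ of $K_{x_{k+1}}$ in $L_2$, and $b_{jk}=(1+o(1))kK(0)/x_{k+2}$.

(b) For $j=k+1$ and $j=k+2$, $R_{jk}\geqslant x_{k+1}/2$ and $R_{j,k+1}\geqslant x_{k+2}/3$.

(c) By Lemmas 3 and 4, $\sum_{j\geqslant k+3}(a_{jk}+b_{jk})\leqslant10K(0)\Sigma_{k+3}\leqslant10K(0)n^{-7}/x_{k+2}$.

Group (a) dominates both $A_k$ and $B_k$. So, uniformly over such $k$,

$$n^2C_n(k)=\frac{k^2\kappa}{x_{k+1}}\big(1-e^{\lambda-\ell_{k+1}}+o(1)\big).$$

Suppose now that $k^*\leqslant Dn^{1/3}$, and that $|\ell_i-\lambda|\geqslant\delta$ for all $i\leqslant Dn^{1/3}+1$. For large $n$ we then have $C_n(k)>0$ for all $k<k^*$, and $n^2C_n(k^*)\leqslant-1/x_{k^*+1}$. For every $k>k^*$, Lemma 4 gives

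$$n^2C_n(k)\geqslant-8K(0)\Sigma_{k^*+3}\geqslant-8K(0)n^{-7}/x_{k^*+1}.$$

Thus $\hat k=k^*$. Letting $n\to\infty$, then $\delta\downarrow0$, and then $D\to\infty$, we obtain $P(\hat k=k^*)\to1$. The theorem follows from (12). □

## References

Bingham, N.H., C.M. Goldie and J.L. Teugels (1987), *Regular Variation* (Cambridge Univ. Press, Cambridge).

Bowman, A.W. (1984), An alternative method of cross-validation for the smoothing of density estimates, *Biometrika* **71**, 353–360.

Breiman, L., W. Meisel and E. Purcell (1977), Variable kernel estimates of multivariate densities, *Technometrics* **19**, 135–144.

Broniatowski, M., P. Deheuvels and L. Devroye (1989), On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate, *Ann. Statist.* **17**, 1070–1086.

Devroye, L. (1985), A note on the $L_1$ consistency of variable kernel estimates, *Ann. Statist.* **13**, 1041–1049.

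Devroye, L. (1989), On the non-consistency of the $L_2$-cross-validated kernel density estimate, *Statist. Probab. Lett.* **8**, 425–433.

Hall, P. (1992), On global properties of variable bandwidth density estimators, *Ann. Statist.* **20**, 762–778.

Last, G. and M. Penrose (2017), *Lectures on the Poisson Process* (Cambridge Univ. Press, Cambridge).

Lerasle, M., N. Magalhães and P. Reynaud-Bouret (2015), Optimal kernel selection for density estimation, arXiv:1511.02112.

Mildenberger, T. (2011), The discrepancy principle for choosing bandwidths in kernel density estimation, arXiv:1104.2190.

Penrose, M.D. and J.E. Yukich (2003), Weak laws of large numbers in geometric probability, *Ann. Appl. Probab.* **13**, 277–303.

Rudemo, M. (1982), Empirical choice of histograms and kernel density estimators, *Scand. J. Statist.* **9**, 65–78.

Silverman, B.W. (1986), *Density Estimation for Statistics and Data Analysis* (Chapman and Hall, London).

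Stone, C.J. (1984), An asymptotically optimal window selection rule for kernel density estimates, *Ann. Statist.* **12**, 1285–1297.
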